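# Learning low-rank Ising models with fewer samples than modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning an Ising model on $n$ spins whose interaction matrix is a high-temperature matrix plus a positive semidefinite matrix of rank $r$ and polynomially large norm. Such a model can have $2^r$ well-separated modes. Koehler, Lee, and Vuong learn to sample from it by starting Glauber dynamics at data points. Their method must see most of the modes, and their bound is $n^{O(r)}/\varepsilon^4$ samples. We show that $\tilde O(n^2/\varepsilon^2)$ samples suffice for every $r$, in time $\exp(r\operatorname{polylog} n)\operatorname{poly}(1/\varepsilon)$. The sample size is optimal up to a logarithm. The algorithm reads only the empirical means and pair correlations, and it outputs an Ising model together with a sampler and an approximate density. It comes from a result on maximum likelihood that assumes nothing about the data: in the same time, one can find an Ising model whose average log-likelihood is at least that of every model in the class, up to $\varepsilon$. We also show that pseudolikelihood estimation alone fails already at rank one, which answers a question of Koehler, Lee, and Vuong.

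## 1 Introduction

Fitting an Ising model
$$\pi_{J,h}(x)\propto\exp\Big(\tfrac12\langle x,Jx\rangle+\langle h,x\rangle\Big),\qquad x\in\{\pm1\}^n,$$
to data is one of the oldest problems in generative modeling, going back at least to the Boltzmann machine [AHS85]. Statistically it is well understood: $O(n^2/\varepsilon^2)$ samples determine any Ising model to total variation (TV) distance $\varepsilon$ [DMR20]. The difficulty is computational. Maximum likelihood requires the partition function. Local substitutes such as pseudolikelihood [Bes75] avoid it, but at low temperature they can miss the relative weights of the modes.

Koehler, Lee, and Vuong [KLV24] found a way around this for approximately low-rank models, which include Curie–Weiss models and Hopfield networks at low temperature. They learn the Glauber dynamics by pseudolikelihood and start it from a random data point, so that the data supply the locations and weights of the modes. With $r$ large eigenvalues, this takes $n^{O(r)}$ samples.

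For that method, exponential dependence on $r$ is unavoidable, because the chain does not reach a well-separated mode that is absent from the data. Yet the model has only $O(n^2)$ parameters, so the modes we have seen determine those we have not. Can an algorithm exploit this without searching the whole parameter space?

**Our contribution.** We show that it can, in time $\exp(r\operatorname{polylog}n)$. Low-rank models do not form a convex family, and at low temperature their large eigenvectors need not be recoverable from polynomially many samples. Our algorithm never looks for these eigenvectors. It searches over Ising models of arbitrary rank. For each candidate, it either finds a hyperplane separating the candidate from all low-rank models, or builds a mixture of high-temperature models that dominates the candidate pointwise. In the second case the partition function can be estimated. Together, the two outcomes are enough to maximize the likelihood.

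### 1.1 Main results

Fix a constant $\gamma\in(0,1)$. For $n\ge2$, $1\le r\le n$, $\Lambda\ge2$ and $0\le b\le n$, let $\mathcal I=\mathcal I(n,r,\Lambda,b)$ be the set of Ising models $\pi_{J,h}$ with $\|h\|_\infty\le\Lambda$ and
$$J=J_0+UU^\top-N, \tag{1}$$
where
$$0\preceq J_0\preceq(1-\gamma)I,\qquad U\in\mathbb R^{n\times r},\quad\|U\|_{\rm op}^2\le\Lambda,\qquad N\succeq0,\quad\operatorname{Tr}N\le b .$$
Splitting the spectrum of $J$ at $0$ and $1-\gamma$ shows that this includes the class learned in [KLV24]. In this subsection we take $\Lambda=\operatorname{poly}(n)$ and $b=O(1)$.

**Theorem** (Learning, Theorem 8, simplified). *Given $O(n^2\ln(n/\varepsilon)/\varepsilon^2)$ samples from an unknown $\pi\in\mathcal I$, one can compute an Ising model $\hat\pi$ that satisfies $\operatorname{TV}(\hat\pi,\pi)\le\varepsilon$ with high probability. The running time is $\exp(O(r\ln^4n))\operatorname{poly}(1/\varepsilon)$. In the same time one can approximately sample from $\hat\pi$ and approximate its partition function.*

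| | [KLV24] | This paper |
|---|---|---|
| Samples | $n^{O(r)}/\varepsilon^4$ | $\tilde O(n^2/\varepsilon^2)$ |
| Time, for constant $\varepsilon$ | $\exp(O(r\ln n))$ | $\exp(O(r\ln^4n))$ |
| Input used | full samples | first two moments |
| Output | a chain and its starting points | an Ising model, sampler and density |

The learning theorem follows from a statement about optimization, which holds for arbitrary data.

**Theorem** (Maximum likelihood, Theorem 3, simplified). *Given the means and pair correlations of any distribution $\nu$ on $\{\pm1\}^n$, one can compute, in time $\exp(O(r\ln^4n))\operatorname{poly}(1/\varepsilon)$, an Ising model $\hat\pi$ such that with high probability*
$$\mathbb E_\nu\ln\hat\pi\ \ge\ \max_{\pi\in\mathcal I}\mathbb E_\nu\ln\pi-\varepsilon .$$

In particular, $\mathcal I$ is agnostically learnable in KL divergence from polynomially many samples (Corollary 9).

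**Remark** (Boltzmann machines). The models with $J=UU^\top$ are the visible marginals of restricted Boltzmann machines with $r$ Gaussian hidden units. After a shift of the diagonal, every Ising model has this form with $n$ hidden units. So on every dataset, the theorem trains a wider machine to be as good as the globally optimal machine with $r$ hidden units and polynomially bounded weights.

**Remark** (Lower bounds). The lower bound of $\Omega(n^2/\varepsilon^2)$ samples in [DMR20] uses only weak interactions, so it applies to $\mathcal I$. Section 5 proves three more negative results:

- Data-based initialization needs more than $2^{r-1}$ samples.
- The pseudolikelihood estimator by itself fails at rank one, even with $e^{n/2}$ samples.
- Under the randomized exponential time hypothesis, the problem solved in Theorem 3 has no $2^{o(r)}\operatorname{poly}(n)$ algorithm.

**Remark** (What is not proved). For fixed $r$ our running time is quasi-polynomial, whereas that of [KLV24] is polynomial. We do not know whether polynomial time is possible with our guarantees. Also, the output $\hat\pi$ may have more than $r$ large eigenvalues.

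### 1.2 Other related work

**Learning Ising models.** The standard efficient algorithms, such as [KM17], have sample bounds exponential in the width $\max_i(\sum_j|J_{ij}|+|h_i|)$, which is polynomial in $n$ for our class. At high temperature, pseudolikelihood learns in TV distance without this dependence [AJKPV24]. Risteski and Vuong [RV26] show that learning to sample is cryptographically hard once the spectrum of $J$ may have any constant diameter greater than one. A bound on the number of outlying eigenvalues is therefore a natural restriction.

**Low-rank models with known parameters.** Koehler, Lee, and Risteski [KLR22] sample from models of the form (1) by discretizing the span of $U$. Their sampler gives a simple approach to maximum likelihood: replace the rank constraint by the convex constraint $\operatorname{Tr}(UU^\top)\le r\Lambda$. The resulting time bound is exponential in $r\Lambda$, so it does not reach the low temperatures considered here.

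**Learning from moments.** Recovering a general model from its sufficient statistics is NP-hard [BGS14, Mon15]. Jayakumar et al. [JSVLM26] give an efficient algorithm for fixed width and accuracy, using moments of order proportional to the width.

**Techniques.** Fitting with a convex upper bound on the log-partition function goes back at least to [Wai06]. Reducing correlations by conditioning is the idea behind global correlation rounding [BRS11]. It was applied to free energies in [Ris16, JKR19], and Eldan [Eld20] developed a version that observes linear functions of the spins. In correlation rounding, the error decays polynomially in the number of conditionings. We need geometric decay, along directions chosen without knowing $U$.

Our branching step is a form of disjunctive programming [Bal79]. Turning an approximation algorithm into a dominating convex combination follows [CV02, KKL09]. The statistical argument in Section 4 is classical; see [WS95].

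### 1.3 Technical overview

For this overview take $N=0$. Suppose the data have mean $y$ and covariance $\Sigma$. If we linearize $\frac12\|U^\top x\|^2$ at $y$, then $\pi$ becomes a high-temperature model $\mu$. The average log-likelihood drops by at most $T/2$, where
$$T=\operatorname{Tr}(U^\top\Sigma U).$$
High-temperature models can be fitted in polynomial time. So it suffices to split the data into pieces on which $T$ is small, although $U$ is unknown.

**A direction to condition on.** Lemma 4 gives a dichotomy. Either some high-temperature model already fits nearly as well as $\pi$, or conditioning on a single coordinate or eigenvector of $\Sigma$ removes a $1/(r\operatorname{polylog}n)$ fraction of $T$.

The reason is that $\pi$ has total mass one. If many spins had large rows in $U$ and weak fields under $\mu$, aligning them would produce configurations of total probability greater than one. Hence $U$ splits into a part with small Frobenius norm, which is detected by the eigenvectors, and a part with small weighted $\ell_1$ norm, which is detected by the coordinates. Repeating this step $r\operatorname{polylog}n$ times makes $T$ negligible.

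**Conditioning without data.** We cannot actually split the sample, because there are more pieces than data points. Instead, an adversary proposes decompositions of the moments, and we fit each proposed piece recursively. A regret bound combines the answers into one quadratic function $q$. It also certifies that $e^q$ lies below an explicit mixture of high-temperature models at every point of the cube, including the modes that the data missed. This solves maximum likelihood up to an additive error $\kappa=r\operatorname{polylog}n$.

**Removing the error.** An error of $\kappa$ nats says nothing about TV distance. However, the approximate solver lets us either separate a candidate from $\mathcal I$ or dominate it within a factor $e^{O(\kappa)}$. Importance sampling then gives accurate gradients of the likelihood. In this way $\kappa$ moves from the error into the exponent of the running time.

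### 1.4 Organization

Section 2 fixes notation and states the two known results that the algorithm uses. Section 3 proves the theorem on maximum likelihood, and Section 4 derives the learning guarantees. Section 5 contains the negative results.

## 2 Preliminaries

Implicit constants depend only on $\gamma$, and the degree of every $\operatorname{poly}(n\Lambda)$ is an absolute constant. Vector norms are Euclidean unless marked otherwise. We write $\ell=\ln(n\Lambda)\ge1$. For each $\pi\in\mathcal I$ we fix a decomposition (1), and we write $u_i\in\mathbb R^r$ for the rows of $U$.

### 2.1 Quadratics and pseudo-moments

A *quadratic* is a function $q(x)=q_\emptyset+\sum_iq_ix_i+\sum_{i<j}q_{ij}x_ix_j$ on $\{\pm1\}^n$. It has at most $n^2$ coefficients, and $\|q\|$ denotes their Euclidean norm. Thus $\|q\|\le\max_x|q(x)|\le n\|q\|$. Put $Z(q)=\sum_xe^{q(x)}$. The logarithm of an Ising model is a quadratic with $Z=1$.

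Let $y\in\mathbb R^n$ and $\Sigma\succeq0$ satisfy $\Sigma_{ii}=1-y_i^2$. The *pseudo-moment vector* with mean $y$ and covariance $\Sigma$ is the linear functional $\omega$ on quadratics given by
$$\omega(1)=1,\qquad\omega(x_i)=y_i,\qquad\omega(x_ix_j)=\Sigma_{ij}+y_iy_j .$$
The set $\Omega$ of these functionals is a copy of the set of positive semidefinite $(n+1)\times(n+1)$ matrices with unit diagonal. It is convex and compact, and its elements have norm at most $n$. It contains $q\mapsto\mathbb E_\nu q$ for every distribution $\nu$, and in particular the evaluation $\delta_x$ at any point $x$. For any matrix $A$ and vector $z$,
$$\omega\big(\|Ax-z\|^2\big)=\operatorname{Tr}(A\Sigma A^\top)+\|Ay-z\|^2\ge0. \tag{2}$$

### 2.2 High-temperature Ising models

**Lemma 1** ([EKZ22, AJKPV22]). *Let $0\preceq J\preceq(1-\gamma')I$ with $\gamma'>0$, and let $g\in\mathbb R^n$ be arbitrary. Under $\pi_{J,g}$, every function $\varphi$ satisfies*
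$$\gamma'\operatorname{Var}(\varphi)\le\sum_i\mathbb E\operatorname{Var}(\varphi\mid x_{\sim i}).$$
*The Glauber dynamics reaches TV distance $\eta$ from $\pi_{J,g}$ in $O(n\ln(n/\eta)/\gamma')$ steps.*

Taking $\varphi$ linear shows that the covariance of $\pi_{J,g}$ is at most $I/\gamma'$ for every $g$. This covariance is the Hessian in $g$ of the log-partition function. Therefore
$$\mathbb E\,e^{\langle a,x-\mathbb Ex\rangle}\le e^{\|a\|^2/(2\gamma')}\qquad\text{for all }a\in\mathbb R^n. \tag{3}$$

Define
$$\mathcal H=\big\{\pi_{J,g}:\ 0\preceq J\preceq(1-\gamma/2)I,\ \|g\|\le10n^2\Lambda\big\},\qquad\operatorname{val}(\omega)=\max_{\mu\in\mathcal H}\omega(\ln\mu).$$
Every model in $\mathcal H$ can be sampled in polynomial time. The usual telescoping product along $(sJ,sg)$, $0\le s\le1$, then estimates its partition function to relative error $\eta$ in time $\operatorname{poly}(n\Lambda/\eta)$.

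### 2.3 Online gradient descent

**Lemma 2** ([Zin03]). *Let $\mathcal D$ be a compact convex set of diameter at most $D$. In round $j$, online gradient descent chooses $\lambda^j\in\mathcal D$ and then receives an affine loss $L_j$ whose gradient has norm at most $G$. The loss may depend on $\lambda^j$. After $\lceil(DG/\eta)^2\rceil$ rounds,*
$$\operatorname{avg}_jL_j(\lambda^j)\le\min_{\lambda\in\mathcal D}\operatorname{avg}_jL_j(\lambda)+\eta .$$

We call $\eta$ the *average regret*.

We count arithmetic operations, and treat eigendecompositions and projections onto our explicit convex sets as exact. The projections are semidefinite programs of size $\operatorname{poly}(n\Lambda)$. Each Monte Carlo subroutine uses fresh randomness and is amplified, at logarithmic cost, so that all calls succeed together with probability $1-\delta$. We argue on that event.

## 3 Maximum likelihood against low-rank models

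Let $\operatorname{OPT}(\omega)=\max_{\pi\in\mathcal I}\omega(\ln\pi)$. For a sufficiently large constant $C=C(\gamma)$, put
$$\mathsf T=\exp\big(Cr(1+b)\ln^4(n\Lambda)\big).$$

**Theorem 3.** *There is a randomized algorithm which, given $\omega\in\Omega$ and $\varepsilon,\delta\in(0,1)$, runs in time $\mathsf T\cdot\operatorname{poly}(1/\varepsilon,\ln(1/\delta))$ and outputs a quadratic $\hat q$ with $\|\hat q\|\le B=\operatorname{poly}(n\Lambda)$. With probability at least $1-\delta$, the Ising model $\hat\pi=e^{\hat q}/Z(\hat q)$ has the following properties.*

1. *$\omega(\ln\hat\pi)\ge\operatorname{OPT}(\omega)-\varepsilon$.*
2. *Suppose that also $\omega(\ln\hat\pi)\le\operatorname{OPT}(\omega)+1$. Then, using auxiliary output of the algorithm, one can sample from $\hat\pi$ to TV error $\eta$ and estimate $Z(\hat q)$ to relative error $\eta$, in time $\mathsf T\cdot\operatorname{poly}(1/\eta)$.*

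Throughout this section,
$$K=\ln n+4/\gamma+b,\qquad\tau=11000\,rK\ell/\gamma=O\big(r(1+b)\ell^2\big).$$

### 3.1 Finding a direction to condition on

Let $\omega\in\Omega$ have mean $y$ and covariance $\Sigma$. For $\pi\in\mathcal I$ define
$$T_\pi(\omega)=\operatorname{Tr}(U^\top\Sigma U)\le n\Lambda .$$
Take the $n$ coordinate vectors and an orthonormal eigenbasis of $\Sigma$. Let $\mathcal W(\omega)$ consist of those $w$ among them with $w^\top\Sigma w\ge1/(n^2\Lambda)$. This list does not depend on $\pi$.

**Lemma 4.** *Let $\omega\in\Omega$, $\pi\in\mathcal I$ and $T=T_\pi(\omega)$.*

1. *$\operatorname{val}(\omega)\ge\omega(\ln\pi)-T/2-b/(2\gamma)$.*
2. *If $\operatorname{val}(\omega)\le\omega(\ln\pi)$ and $T\ge\tau$, then some $w\in\mathcal W(\omega)$ satisfies*
$$\frac{\|U^\top\Sigma w\|^2}{w^\top\Sigma w}\ge\frac T\tau .$$

The ratio in part 2 is the amount of variance of $U^\top x$ explained by linear regression on $\langle w,x\rangle$.

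*Proof.* By Brouwer's theorem there is $\bar x\in[-1,1]^n$ equal to the mean of
$$\mu=\pi_{J_0,g},\qquad\text{where }g=h+UU^\top y-N\bar x .$$
Since $\|g\|\le\sqrt n(2\Lambda+n)$, we have $\mu\in\mathcal H$. Comparing linear and quadratic terms gives, for some constant $\sigma$,
$$\ln\pi(x)=\ln\mu(x)+\tfrac12\|U^\top(x-y)\|^2-\tfrac12\|N^{1/2}(x-\bar x)\|^2-\sigma. \tag{4}$$
For any distribution $\nu$, the inequality $\operatorname{KL}(\nu\|\pi)\ge0$ therefore reads
$$\tfrac12\mathbb E_\nu\|U^\top(x-y)\|^2\le\sigma+\operatorname{KL}(\nu\|\mu)+\tfrac12\mathbb E_\nu\|N^{1/2}(x-\bar x)\|^2. \tag{5}$$
Taking $\nu=\mu$, whose covariance is at most $I/\gamma$, gives $\sigma\ge-b/(2\gamma)$. Applying $\omega$ to (4) and using (2) gives
$$\omega(\ln\pi)\le\omega(\ln\mu)+T/2-\sigma .$$
Part 1 follows.

Now assume the hypotheses of part 2. Then $0\le\operatorname{val}(\omega)-\omega(\ln\mu)\le T/2-\sigma$. Since $T\ge\tau\ge b/\gamma$, we get
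$$\sigma\le T/2\qquad\text{and}\qquad\operatorname{val}(\omega)-\omega(\ln\mu)\le T .$$
Consequently, if $\varphi$ is a quadratic and the tilted measure $\mu e^\varphi/\mathbb E_\mu e^\varphi$ belongs to $\mathcal H$, then
$$\omega(\varphi)\le T+\ln\mathbb E_\mu e^\varphi. \tag{6}$$
Steps 1 and 2 use (6) to constrain $\Sigma$. Step 3 uses (5) to constrain $U$.

*Step 1: the large eigenvalues of $\Sigma$ have a small sum.* Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $4/\gamma$, and let $k$ be its rank. Take $\varphi=\frac\gamma4\|P(x-\bar x)\|^2$. The tilted measure has interaction matrix $J_0+\frac\gamma2P$ and field $g-\frac\gamma2P\bar x$, so it lies in $\mathcal H$. For a standard Gaussian vector $\xi$, (3) gives
$$\mathbb E_\mu e^\varphi=\mathbb E_\xi\mathbb E_\mu e^{\sqrt{\gamma/2}\,\langle P\xi,x-\bar x\rangle}\le\mathbb E_\xi e^{\|P\xi\|^2/4}=2^{k/2}.$$
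By (2) and (6), $\frac\gamma4\operatorname{Tr}(P\Sigma)\le T+k/2\le T+\frac\gamma8\operatorname{Tr}(P\Sigma)$. Hence
$$\operatorname{Tr}(P\Sigma)\le8T/\gamma. \tag{7}$$

*Step 2: spins in strong fields have small variance.* Put
$$H(x)=\tfrac12\langle x,J_0x\rangle+\langle g,x\rangle,\qquad f=g+J_0\bar x,\qquad F=\{i:|f_i|\ge K\}.$$
Let $D(x)=\{i\in F:x_i\ne\operatorname{sign}f_i\}$. Fix $S\subseteq F$, and let $v$ have entries $\operatorname{sign}f_i$ on $S$ and $0$ elsewhere. The map $x\mapsto x-2v$ is a bijection from $\{D=\emptyset\}$ to $\{D=S\}$, and
$$H(x-2v)-H(x)\le-2\sum_{i\in S}|f_i|-2\langle J_0v,x-\bar x\rangle+2|S| .$$
Using (3) and $\|J_0v\|^2\le|S|$, we obtain
$$\mu(D=S)=\mathbb E_\mu\big[\mathbf 1\{D=\emptyset\}\,e^{H(x-2v)-H(x)}\big]\le\prod_{i\in S}e^{-2|f_i|+4/\gamma}.$$
Take $\varphi(x)=\sum_{i\in D(x)}|f_i|=\frac12\sum_{i\in F}(|f_i|-f_ix_i)$. Summing over $S$ gives
$$\mathbb E_\mu e^\varphi\le\prod_{i\in F}\big(1+e^{-|f_i|+4/\gamma}\big)\le(1+1/n)^n\le e .$$
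This tilt changes only the field, whose norm stays below $\|g\|+\|f\|/2\le10n^2\Lambda$. So (6) applies. Since $\Sigma_{ii}=1-y_i^2\le2(1-y_i\operatorname{sign}f_i)$, we conclude that
$$\sum_{i\in F}|f_i|\,\Sigma_{ii}\le4\,\omega(\varphi)\le4(T+1)\le8T. \tag{8}$$

*Step 3: large rows of $U$ need strong fields.* Put $a_i=|f_i|+K$. We claim that every $S\subseteq[n]$ satisfies
$$\Big(\sum_{i\in S}\|u_i\|\Big)^2\le16r\Big(T+\sum_{i\in S}a_i\Big). \tag{9}$$

Fix $\zeta\in\{\pm1\}^S$. Draw $X\sim\mu$, and form $Y^\pm$ by overwriting its coordinates in $S$ with $\pm\zeta$. Let $Y$ be either of the two, with law $\nu$. Then $\operatorname{KL}(\nu\|\mu)$ equals the entropy of $X$, minus the entropy of $Y$, plus $\mathbb E[H(X)-H(Y)]$. The difference of entropies is at most $|S|\ln2$. By convexity of $H$,
$$H(X)-H(Y)\le\langle X-Y,g+J_0X\rangle\le2\sum_{i\in S}|(g+J_0X)_i| .$$
The variable $(g+J_0X)_i$ has mean $f_i$ and variance at most $1/\gamma$. Therefore
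$$\operatorname{KL}(\nu\|\mu)\le\sum_{i\in S}\big(2|f_i|+3/\gamma\big).$$
We also have
$$\tfrac12\mathbb E\|N^{1/2}(Y-\bar x)\|^2\le\mathbb E\|N^{1/2}(X-\bar x)\|^2+\mathbb E\|N^{1/2}(Y-X)\|^2\le b/\gamma+4b|S| .$$
Average (5) over the laws of $Y^+$ and $Y^-$. Since $U^\top(Y^+-Y^-)=2\sum_{i\in S}\zeta_iu_i$, the parallelogram law gives
$$\tfrac12\Big\|\sum_{i\in S}\zeta_iu_i\Big\|^2\le\sigma+\frac b\gamma+4\sum_{i\in S}a_i\le4\Big(T+\sum_{i\in S}a_i\Big).$$
For a standard Gaussian $\xi\in\mathbb R^r$ we have $\sum_{i\in S}|\langle u_i,\xi\rangle|\le\|\xi\|\max_\zeta\|\sum_{i\in S}\zeta_iu_i\|$. Taking expectations gives $\sum_{i\in S}\|u_i\|\le\sqrt{2r}\max_\zeta\|\sum_{i\in S}\zeta_iu_i\|$. This proves (9).

We now use (9) to split $U$. Order its nonzero rows by increasing $a_i/\|u_i\|$, and let $W_j=\sum_{i\le j}\|u_i\|$. Applied to the first $j$ rows, (9) gives
$$W_j^2\le16r\big(T+W_j\,a_j/\|u_j\|\big).$$
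Let $S_0$ consist of the zero rows and the indices $j$ with $W_j^2\le32rT$. For $j\notin S_0$, the last display implies $\|u_j\|^2/a_j\le32r\|u_j\|/W_j$. The first such $j$ has $\|u_j\|/W_j\le1$, and each later one has $\|u_j\|/W_j\le\ln(W_j/W_{j-1})$. Since $1\le W_j\le n\sqrt\Lambda$ for all of them,
$$\sum_{j\notin S_0}\frac{\|u_j\|^2}{a_j}\le32r(1+\ell)\le64r\ell. \tag{10}$$
Let $A=[n]\setminus(S_0\cup F)$. On $A$ we have $a_i\le2K$, so
$$\sum_{i\in A}\|u_i\|^2\le128\,rK\ell. \tag{11}$$
On $F$ we have $a_i\le2|f_i|$. By the definition of $S_0$, Cauchy–Schwarz, (8) and (10),
$$\sum_{i\notin A}\|u_i\|\sqrt{\Sigma_{ii}}\le\sqrt{32rT}+\sqrt{64r\ell\cdot16T}\le38\sqrt{r\ell T}. \tag{12}$$

*Step 4: conclusion.* Let $\Delta$ be the maximum of $\|U^\top\Sigma w\|^2/(w^\top\Sigma w)$ over $w\in\mathcal W(\omega)$, or $0$ if the list is empty. Let $U_A$ be $U$ with its rows outside $A$ set to zero. Then
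$$T=\operatorname{Tr}(U_A^\top\Sigma U)+\sum_{i\notin A}\langle u_i,U^\top\Sigma e_i\rangle. \tag{13}$$

Let $(s_j,v_j)$ be the eigenpairs of $\Sigma$. The numbers $s_j\|U^\top v_j\|^2$ sum to $T$, and each one with $s_j\ge4/\gamma$ is at most $\Delta$. By (7),
$$\|\Sigma U\|_F^2=\sum_js_j\cdot s_j\|U^\top v_j\|^2\le\frac{4T}\gamma+\Delta\operatorname{Tr}(P\Sigma)\le\frac{8T(1+\Delta)}\gamma .$$
Together with (11), this bounds the first term of (13) by $32\sqrt{rK\ell\,T(1+\Delta)/\gamma}$.

In the second term, the indices with $e_i\in\mathcal W(\omega)$ satisfy $\|U^\top\Sigma e_i\|\le\sqrt{\Delta\Sigma_{ii}}$. By (12) they contribute at most $38\sqrt{r\ell T\Delta}$. Every other index has $\|U^\top\Sigma e_i\|^2\le T\Sigma_{ii}\le T/(n^2\Lambda)$ and $\|u_i\|\le\sqrt\Lambda$. These contribute at most $\sqrt T$ in total.

Adding the three bounds gives $T\le71\sqrt{rK\ell\,T(1+\Delta)/\gamma}$, so $T\le\frac\tau2(1+\Delta)$. Since $T\ge\tau$, we get $\Delta\ge2T/\tau-1\ge T/\tau$. ∎

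### 3.2 Fitting up to an additive error

A *certificate* for a quadratic $q$ is a finite list of quadratics $q_k$, with a probability vector $(p_k)$, such that
$$e^{q(x)}\le\sum_kp_ke^{q_k(x)}\qquad\text{for all }x\in\{\pm1\}^n,$$
and each $q_k$ has the form $\ln\mu_k-c_k$ with $\mu_k\in\mathcal H$ and $c_k\in[0,1]$. A certified quadratic has $Z(q)\le1$, and so $q\le0$. Certificates can be combined in two ways.

- **Averaging.** An average of certified quadratics is certified, by convexity of the exponential.
- **Branching.** If $q\le\max_{a\in\Gamma}q_a$ pointwise and each $q_a$ is certified, then $q-\ln|\Gamma|$ is certified.

**Proposition 5.** *There are $\kappa=O(r(1+b)\ell^4)$, $B=\operatorname{poly}(n\Lambda)$ and an algorithm $\mathsf{Fit}$, running in time $e^{O(\kappa)}$, with the following property. Given any $\omega\in\Omega$, it returns a certified quadratic $q$ with $\|q\|\le B$ and $\omega(q)\ge\operatorname{OPT}(\omega)-\kappa$.*

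*Proof.* Put $\theta=1/(2\tau)$ and $M=3\tau n^3\Lambda^2$. Let $\Gamma$ be the set of integer multiples of $M^{-1/2}$ in $[-\sqrt n,\sqrt n]$. Define
$$\alpha_t=\tfrac12(1-\theta)^t,\qquad\kappa_t=\tau+2+t(2+\ln|\Gamma|),\qquad t_*=\lceil2\tau\ell\rceil .$$
For $0\le t\le t_*$ we construct an algorithm $\mathsf{Fit}_t$. On every input $\omega\in\Omega$, it returns a certified quadratic $q$ with $\|q\|\le B$ and
$$\omega(q)\ge\omega(\ln\pi)-\alpha_tT_\pi(\omega)-\kappa_t\qquad\text{for all }\pi\in\mathcal I. \tag{14}$$
Here $B=4nB_0$, where $B_0=\operatorname{poly}(n\Lambda)$ is chosen so that
$$B_0\ge\max_{\pi\in\mathcal I\cup\mathcal H}\|\ln\pi\|+16n^4\Lambda^2+\kappa_{t_*}.$$

*Base case.* The function $(J,g)\mapsto\omega(\ln\pi_{J,g})$ is concave on the convex parameter set of $\mathcal H$. Its gradient has polynomial norm and can be estimated by sampling. So projected gradient ascent finds, in polynomial time, a model $\mu\in\mathcal H$ with $\omega(\ln\mu)\ge\operatorname{val}(\omega)-1$. Estimating its log-partition function to within $1/2$ gives an explicit quadratic $q=\ln\mu-c$ with $c\in[0,1]$. This is $\mathsf{Fit}_0(\omega)$. It satisfies $\omega(q)\ge\operatorname{val}(\omega)-2$, so (14) follows from Lemma 4(1).

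*Construction of $\mathsf{Fit}_{t+1}(\omega)$.* For each $w\in\mathcal W(\omega)$ we produce a candidate $q_w$ as follows. For $a\in\Gamma$, put $\psi_a(x)=M(\langle w,x\rangle-a)^2$. Every $x$ has $\psi_a(x)\le1$ for some $a\in\Gamma$. Run online gradient descent on the convex set
$$\mathcal D=\big\{\lambda=(p_a\omega_a)_{a\in\Gamma}:\ p\text{ a probability vector},\ \omega_a\in\Omega\big\}.$$
In round $j$, write $\lambda_a^j=p_a^j\omega_a^j$, choosing $\omega_a^j$ arbitrarily if $p_a^j=0$. Then:

1. Compute $q_a^j=\mathsf{Fit}_t(\omega_a^j)$ for each $a\in\Gamma$.
2. Compute a quadratic $d^j$ that maximizes $(\omega-\sum_a\lambda_a^j)(d)$ subject to $\|d\|\le B_0$.
3. Use the loss $L_j(\lambda)=\sum_a\lambda_a(q_a^j+\psi_a-d^j)+\omega(d^j)$.

After $\operatorname{poly}(n\Lambda)$ rounds the average regret is at most $1$. Let $\bar q_a$, $\bar d$ and $V$ be the averages over $j$ of $q_a^j$, $d^j$ and $L_j(\lambda^j)$. Define
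$$q_w=\bar d-\omega(\bar d)+V-2-\ln|\Gamma| .$$
Among $\mathsf{Fit}_0(\omega)$ and the candidates $q_w$, return the quadratic $q$ with the largest $\omega(q)$.

*Every candidate is certified.* Fix $x$ and choose $a$ with $\psi_a(x)\le1$. Apply the regret bound at the point of $\mathcal D$ with $p_a=1$ and $\omega_a=\delta_x$. It gives
$$\bar q_a(x)+1-\bar d(x)+\omega(\bar d)\ge V-1 .$$
Thus $q_w+\ln|\Gamma|\le\max_a\bar q_a$ pointwise. Averaging and branching give a certificate for $q_w$.

*Norms do not grow.* The nonconstant part of the output $q$ has norm at most $B_0$. Its constant term is at most $0$, since $q\le0$. The uniform measure lies in $\mathcal H$, so $\omega(q)\ge\operatorname{val}(\omega)-2\ge-n-2$. Hence the constant term is at least $-n-2-nB_0$. This gives $\|q\|\le B$.

*Proof of (14) at level $t+1$.* Fix $\pi\in\mathcal I$ and let $T=T_\pi(\omega)$. Suppose first that $\operatorname{val}(\omega)>\omega(\ln\pi)$ or that $T<\tau$. By Lemma 4(1), in both cases $\operatorname{val}(\omega)\ge\omega(\ln\pi)-\tau$. So $\mathsf{Fit}_0(\omega)$ already satisfies (14).

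Otherwise, take $w$ from Lemma 4(2). Define the regression coefficient and residual
$$\beta=\frac{U^\top\Sigma w}{w^\top\Sigma w},\qquad\rho(x)=U^\top(x-y)-\beta\,\langle w,x-y\rangle .$$
We have $\|\beta\|^2\le T/(w^\top\Sigma w)\le n^3\Lambda^2$, and hence $\|\rho(x)\|\le4n^2\Lambda$. By (2) and the choice of $w$,
$$\omega(\|\rho\|^2)=T-\frac{\|U^\top\Sigma w\|^2}{w^\top\Sigma w}\le(1-2\theta)T. \tag{15}$$
For each $a$, the affine map $\rho(x)+\beta(\langle w,x\rangle-a)$ differs from $U^\top x$ by a constant. So for every $\omega'\in\Omega$,
$$T_\pi(\omega')\le\omega'\big(\|\rho+\beta(\langle w,x\rangle-a)\|^2\big)\le(1+\theta)\,\omega'(\|\rho\|^2)+\omega'(\psi_a).$$
The second step uses Young's inequality and $(1+1/\theta)\|\beta\|^2\le M$. Young's inequality holds under $\omega'$ by (2), since its two sides differ by the squared norm of an affine map.

Now consider the quadratic
$$q^*=\ln\pi-\alpha_t(1+\theta)\|\rho\|^2-\kappa_t,$$
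which has $\|q^*\|\le B_0$. The induction hypothesis and the bound on $T_\pi(\omega')$ give $\omega_a^j(q_a^j+\psi_a)\ge\omega_a^j(q^*)$ for all $a$ and $j$. By the choice of $d^j$,
$$L_j(\lambda^j)\ge\sum_a\lambda_a^j(q^*)+\Big(\omega-\sum_a\lambda_a^j\Big)(q^*)=\omega(q^*).$$
Hence $V\ge\omega(q^*)$. Using (15) and $(1+\theta)(1-2\theta)\le1-\theta$, we get
$$\omega(q_w)=V-2-\ln|\Gamma|\ge\omega(\ln\pi)-\alpha_{t+1}T-\kappa_{t+1}.$$
This completes the induction.

Finally, $\alpha_{t_*}T_\pi(\omega)\le e^{-\ell}n\Lambda=1$. Take $\mathsf{Fit}=\mathsf{Fit}_{t_*}$ and $\kappa=\kappa_{t_*}+1=\Theta(\tau\ell^2)$. Each level calls the previous one $\operatorname{poly}(n\Lambda)$ times. So the running time and the size of the certificate are $(n\Lambda)^{O(t_*)}=e^{O(\kappa)}$. ∎

### 3.3 Separating or integrating a candidate

**Lemma 6.** *Given a quadratic $q$ with $\|q\|\le B$, one can find one of the following in time $e^{O(\kappa)}$:*

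- *(a) an element $\omega'\in\Omega$ with $\omega'(q-\ln\pi)\ge1$ for all $\pi\in\mathcal I$;*
- *(b) a certificate for $q-\kappa-2$.*

*Proof.* Run online gradient descent on $\Omega$ for $\operatorname{poly}(n\Lambda)$ rounds, so that the average regret is at most $1$. At the iterate $\omega^j$, compute $q^j=\mathsf{Fit}(\omega^j)$ and use the loss $L_j(\omega')=\omega'(q^j-q)$.

If $L_j(\omega^j)\le-\kappa-1$ in some round, then $\omega^j(q)\ge\operatorname{OPT}(\omega^j)+1$, which gives (a). Otherwise, the regret bound at $\delta_x$ gives $\operatorname{avg}_jq^j(x)-q(x)\ge-\kappa-2$ for every $x$. Averaging the certificates of the $q^j$ gives (b). ∎

**Lemma 7.** *In case (b), one can estimate $Z(q)$ and $\nabla Z(q)=\sum_xe^{q(x)}\delta_x$ to additive error $\eta$ in time $e^{O(\kappa)}\operatorname{poly}(1/\eta)$. If $Z(q)\ge e^{-3}$, one can also sample from $e^q/Z(q)$ to TV error $\eta$ in this time.*

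*Proof.* The function $Q=\sum_kp_ke^{q_k}$ from the certificate can be evaluated in time $e^{O(\kappa)}$. Its total mass $Z_Q=\sum_kp_kZ(q_k)$ lies in $[e^{-1},1]$. By Section 2.2, we can estimate every $Z(q_k)$ to relative error $\eta'$ and sample from every $\mu_k$. So we can estimate $Z_Q$, and sample from $Q/Z_Q$, each to error $O(\eta')$. We take $\eta'=\eta e^{-C'\kappa}$ for a large constant $C'$.

The ratio $e^q/Q$ is at most $e^{\kappa+2}$ everywhere. Importance sampling and Hoeffding's inequality therefore give the estimates. Rejection sampling from $Q/Z_Q$ accepts with probability at least $e^{-\kappa-2}Z(q)$, which gives the sampler. ∎

### 3.4 Proof of main theorem

*Proof of Theorem 3.* Consider the concave function
$$\Phi(q)=\omega(q)+1-Z(q).$$
Let $\pi^\star\in\mathcal I$ attain $\operatorname{OPT}=\operatorname{OPT}(\omega)$, and put $q^\star=\ln\pi^\star$. Then $\|q^\star\|\le B$ and $\Phi(q^\star)=\operatorname{OPT}$.

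Run online gradient descent on the ball $\{\|q\|\le B\}$. At the iterate $q^j$, apply Lemma 6 and choose a linear loss $L_j$ as follows.

- In case (a), take $L_j=\omega'$. Then $L_j(q^j-q^\star)\ge1$.
- In case (b), use Lemma 7 to compute $L_j$ within distance $\varepsilon/(8B)$ of $-\nabla\Phi(q^j)$. By concavity, $L_j(q^j-q^\star)\ge\operatorname{OPT}-\Phi(q^j)-\varepsilon/4$.

In case (b) we have $Z(q^j)\le e^{\kappa+2}$, so all the losses have norm $e^{O(\kappa)}$. After $e^{O(\kappa)}/\varepsilon^2$ rounds the average regret is at most $\varepsilon/4$. Hence some round has $L_j(q^j-q^\star)\le\varepsilon/4$. That round must be in case (b), and it satisfies $\Phi(q^j)\ge\operatorname{OPT}-\varepsilon/2$.

Estimate $\Phi(q^j)$ to within $\varepsilon/4$ in every round of type (b). Return the iterate $\hat q$ with the largest estimate, together with the certificate from its round. Then $\Phi(\hat q)\ge\operatorname{OPT}-\varepsilon$. Writing $Z=Z(\hat q)$, we have
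$$\omega(\ln\hat\pi)=\Phi(\hat q)+(Z-1-\ln Z).$$
The last term is nonnegative, which proves part 1. Under the hypothesis of part 2, that term is at most $2$. Hence $Z\ge e^{-3}$, and Lemma 7 proves part 2. ∎

## 4 Application: learning from samples

**Theorem 8.** *Let $\pi\in\mathcal I$ and $\varepsilon,\delta\in(0,1)$. Suppose we are given the empirical means and pair correlations of*
$$m\ge C\,\frac{n^2\ln(n\Lambda/\varepsilon)+\ln(1/\delta)}{\varepsilon^2}$$
*independent samples from $\pi$, where $C=C(\gamma)$. In time $\mathsf T\cdot\operatorname{poly}(1/\varepsilon,\ln(1/\delta))$ one can compute an Ising model $\hat\pi$ such that, with probability at least $1-\delta$, we have $\operatorname{TV}(\hat\pi,\pi)\le\varepsilon$ and the conclusion of Theorem 3(2) holds.*

*Proof.* Let $\omega$ be the empirical moment vector and put $\eta=\varepsilon^2/9$. Run Theorem 3 on $\omega$ with accuracy $\eta$ and failure probability $\delta/2$. For an Ising model $\rho$, let
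$$R(\rho)=\omega(\ln\rho-\ln\pi)$$
be the average log-likelihood ratio of the sample. Then $R(\hat\pi)\ge-\eta$.

Take an $\eta/(2n)$-net of the ball $\{\|q\|\le B\}$, and let $\mathcal N$ be the corresponding set of Ising models. We may assume $|\mathcal N|\le(6nB/\eta)^{n^2}$. For each fixed $\rho$,
$$\mathbb E\,e^{mR(\rho)/2}=\Big(\sum_x\sqrt{\rho(x)\pi(x)}\Big)^m\le e^{-m\operatorname{TV}(\rho,\pi)^2/2}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every $\rho\in\mathcal N$ satisfies
$$R(\rho)\le-\operatorname{TV}(\rho,\pi)^2+\frac2m\ln\frac{2|\mathcal N|}\delta\le-\operatorname{TV}(\rho,\pi)^2+\eta .$$
Choose $\rho\in\mathcal N$ with $\max_x|\ln\rho(x)-\ln\hat\pi(x)|\le\eta$. Then $R(\rho)\ge-2\eta$, so
$$\operatorname{TV}(\hat\pi,\pi)\le\eta+\sqrt{3\eta}\le\varepsilon .$$
Also $R(\hat\pi)\le2\eta$. Hence $\omega(\ln\hat\pi)\le\omega(\ln\pi)+1\le\operatorname{OPT}(\omega)+1$, and Theorem 3(2) applies. ∎

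**Corollary 9** (Agnostic learning). *Let $\nu$ be any distribution on $\{\pm1\}^n$. From $\operatorname{poly}(n\Lambda)\ln(2/\delta)/\varepsilon^2$ samples, in time $\mathsf T\cdot\operatorname{poly}(1/\varepsilon,\ln(1/\delta))$, one can compute an Ising model $\hat\pi$ such that, with probability at least $1-\delta$,*
$$\operatorname{KL}(\nu\|\hat\pi)\le\min_{\pi\in\mathcal I}\operatorname{KL}(\nu\|\pi)+\varepsilon .$$

*Proof.* By Hoeffding's inequality, with probability at least $1-\delta/2$, the empirical moment vector $\omega$ is within $\varepsilon/(4B)$ of that of $\nu$. Run Theorem 3 with accuracy $\varepsilon/2$ and failure probability $\delta/2$. For every $\pi\in\mathcal I$, the nonconstant part of $\ln\pi-\ln\hat\pi$ has norm at most $2B$. Therefore
$$\operatorname{KL}(\nu\|\hat\pi)-\operatorname{KL}(\nu\|\pi)=\mathbb E_\nu[\ln\pi-\ln\hat\pi]\le\omega(\ln\pi-\ln\hat\pi)+\varepsilon/2\le\varepsilon .\qquad∎$$

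## 5 Examples and lower bounds

### 5.1 Example: data-based initialization needs exponentially many samples

**Proposition 10.** *Let $r\le n/2$ divide $n$. There is $\pi\in\mathcal I(n,r,n^2,0)$ with the following property. Draw $m\le2^{r-1}$ samples, start the exact Glauber dynamics at a random one, and run at most $e^n$ updates. With probability $1-o(1)$ over the samples, the law of the output is at TV distance at least $1/2-o(1)$ from $\pi$.*

*Proof.* Take $h=0$, and let $J$ have $r$ equal diagonal blocks $n\mathbf 1\mathbf 1^\top$. A block configuration at Hamming distance $k$ from the nearer constant configuration has relative weight at most $e^{-2nk}$. So all but $O(ne^{-2n})$ of the mass of $\pi$ is spread evenly over the $2^r$ configurations that are constant on each block. With probability $1-o(1)$, every sample is of this form.

From such a configuration, an update moves with probability at most $e^{-2n}$. The output therefore equals one of the samples with probability $1-o(1)$. The samples have total mass at most $1/2$ under $\pi$. ∎

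### 5.2 Example: pseudolikelihood alone fails

The estimator used in [KLV24] maximizes the empirical average of $\sum_i\ln\rho(x_i\mid x_{\sim i})$ over Ising models $\rho$ with $\max_i(\sum_j|J_{ij}|+|h_i|)\le R$. That paper asks whether this estimator learns low-rank models without data-based initialization.

**Proposition 11.** *Let $\pi=\pi_{J,h}$ with $J=\mathbf 1\mathbf 1^\top$ and $h=\frac{\ln2}{2n}\mathbf 1$. Let $n$ be large and $20\le m\le e^{n/2}$. With probability at least $0.99$ over $m$ samples, for every $R>0$, every maximizer $\hat\rho$ of the pseudolikelihood has $\operatorname{TV}(\hat\rho,\pi)\ge1/7$.*

*Proof.* A configuration at distance $k$ from the nearer of $\pm\mathbf 1$ has probability at most $e^{-kn}$. Hence $\pi(\mathbf 1)=2\pi(-\mathbf 1)=\frac23-O(ne^{-n})$. With probability at least $0.99$, all samples lie in $\{\mathbf 1,-\mathbf 1\}$ and both values occur.

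Let $p\in(0,1)$ be the frequency of $\mathbf 1$. For a candidate $(J',h')$, put $s_i=\sum_{j\ne i}J'_{ij}$. The objective is
$$\sum_i\big[p\,\phi(s_i+h_i')+(1-p)\,\phi(s_i-h_i')\big],\qquad\phi(z)=-\ln(1+e^{-2z}).$$
The function $\phi$ is strictly increasing, and the constraint gives $s_i\pm h_i'\le R$. Equality holds throughout for $h'=0$ and $J'=\frac R{n-1}(\mathbf 1\mathbf 1^\top-I)$. So every maximizer has $s_i+h_i'=s_i-h_i'=R$ for all $i$, and thus $h'=0$. It is then symmetric under $x\mapsto-x$, which gives $\hat\rho(\mathbf 1)\le1/2$. ∎

### 5.3 Exponential dependence on the rank is necessary

The next reduction follows the approach of [BGS14, Mon15]. It concerns the problem of Theorem 3, in which the input is an arbitrary element of $\Omega$.

**Proposition 12.** *Under the randomized exponential time hypothesis, no algorithm achieves Theorem 3(1), with $\varepsilon=1/2$ and polynomially bounded output, in time $2^{o(r)}\operatorname{poly}(n,\Lambda,\ln(1/\delta))$.*

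*Proof.* We use such an algorithm to solve Max-Cut on an $n$-vertex graph in time $2^{o(n)}$, which the hypothesis rules out [IPZ01]. Let $q(x)$ be $5n$ times the size of the cut defined by $x$, and let $x^*$ attain its maximum $q_{\max}$. Take $r=n$ and $\Lambda=O(n^2)$. After a shift of the diagonal, the models $\pi_s\propto e^{sq}$ for $s\in\{0,2\}$ belong to $\mathcal I$.

Run online gradient descent on $\Omega$ with losses $L_j(\omega)=\omega(\ln\hat\pi^j-q)$, where $\hat\pi^j$ is the algorithm's output on the iterate $\omega^j$. The unknown normalizing constant of $\hat\pi^j$ does not affect the updates. We have $L_j(\delta_{x^*})\le-q_{\max}$ and $L_j(\omega^j)\ge\omega^j(\ln\pi_s-q)-1$. After polynomially many rounds the average regret is at most $1$, so the average iterate $\bar\omega$ satisfies
$$\bar\omega(\ln\pi_s-q)\le2-q_{\max}\qquad\text{for }s\in\{0,2\}.$$
For $s=0$ this gives $\bar\omega(q)\ge q_{\max}-n-2$. For $s=2$, using $\ln Z(2q)\le2q_{\max}+n$, it gives $\bar\omega(q)\le q_{\max}+n+2$. So the integer nearest to $\bar\omega(q)/(5n)$ is the size of the maximum cut. ∎
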